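# Algebraic Simplex Algorithms for MDPs with a Doubly Logarithmic Dependence on Actions in the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Algebraic Simplex (AS) algorithm solves a Markov Decision Problem (MDP) by making one improving switch at a time. It sees only which switches are improving, and it uses polynomial memory and polynomial time per switch. For $n$ states and $k$ actions, the best published bounds on the expected number of switches have an exponent of order $\sqrt{n\log\kappa}$, where $\kappa=2+\min\{n,k\}$. We give an AS algorithm that makes at most $\log k\cdot e^{O(\sqrt n\,\log\log\kappa)}$ switches in expectation. For $k\ge n$, the exponent thus falls from $\sqrt{n\log n}$ to $\sqrt n\log\log n$. The bound also holds for acyclic unique sink orientations of grids. For deterministic MDPs, we reduce the bound of Mukherjee and Kalyanakrishnan from $O(n^7k^3\log^2n)$ to $O(n^4k)$, and to $O(n^4\log k)$ with randomisation. For fixed $n$, all three bounds have the optimal dependence on $k$.

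**Keywords:** Markov Decision Process · Simplex · Random Facet · Unique Sink Orientation

## 1 Introduction

A Markov Decision Problem (MDP) [15] can be solved by repeatedly replacing the action at one state with an improving one. This is the Simplex method on the linear program induced by the MDP, and its efficiency depends on the rule that selects the switch. Mukherjee and Kalyanakrishnan [13] ask how well a rule can do when it is denied all numerical information. They call such rules *Algebraic Simplex* (AS) algorithms, and they present three of them for MDPs with $n\ge2$ states and $k\ge2$ actions.

1. Algorithm $\mathcal L_1'$ implements Random Facet [8, 12] and makes $\mathrm{poly}(n,k)\,e^{O(\sqrt{n\log nk})}$ switches in expectation. Zwick [17] has since sharpened the exponent for this rule to $O(\sqrt{n\log k})$, which also follows from an algorithm of Hansen and Zwick [6].
2. Algorithm $\mathcal L_2'$ adds Clarkson's sampling [2] and makes $O(n^3k)+e^{O(\sqrt{n\log n})}$ switches in expectation.
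3. Algorithm $\mathcal L_3'$ is modelled on the max-gain rule [14]. Its stated bound on deterministic MDPs (DMDPs) is $O(n^7k^3\log^2n)$.

### 1.1 Faster Algebraic Simplex Algorithms

We improve all three bounds. Put $\kappa=2+\min\{n,k\}$, and let $\log$ denote the base-2 logarithm. Our main result (Theorem 2) is an AS algorithm that solves every MDP using at most

$$\log k\cdot e^{O(\sqrt n\,\log\log\kappa)}$$

switches in expectation. The exponent is asymptotically smaller than those above whenever $n$ and $k$ both grow. For constant $k$ it remains $O(\sqrt n)$, and we claim no improvement there.

The idea is to branch on a *set* of actions. Suppose a state has $d$ actions. We restrict it to about $\sqrt{d\log d}$ random ones and solve the restricted MDP. With good probability, at most about $\sqrt{d\log d}$ of its actions can occur in any better policy. The state therefore has few relevant actions both during the recursive call and after it. This is the situation in Random Facet on two-action MDPs, with "few" in place of "one". We show that a factor of $e^{O(\sqrt n)}$ pays for roughly taking the square root of the number of actions at *every* state. Only $O(\log\log\kappa)$ such reductions are needed.

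For DMDPs we give an AS algorithm with $O(\log n)$ bits of memory that makes $O(n^4k)$ switches. Its randomised version makes $O(n^4\log k)$ switches in expectation (Theorem 3).

Sections 2 and 3 contain definitions and related work. Sections 4 and 5 prove the main result, and Section 6 treats DMDPs.

## 2 MDPs and Sub-MDPs

An MDP has states $S=\{1,\dots,n\}$, a set $A$ of $k$ actions, transition probabilities $T$, rewards $R$, and a discount factor $\gamma\in[0,1)$. The values of a policy $\pi:S\to A$ are determined by

$$Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^\pi(s'),\qquad V^\pi(s)=Q^\pi(s,\pi(s)).$$

A policy is optimal if it maximises the values of all states. We do not assume that it is unique. We write

$$P^\pi=\{(s,\pi(s)):s\in S\},\qquad J^\pi=\{(s,a):Q^\pi(s,a)>V^\pi(s)\},\qquad f(\pi)=\sum_sV^\pi(s).$$

The pairs in $J^\pi$ are **improving**. To **switch** $(s,a)$ is to set $\pi(s)$ to $a$.

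A **sub-MDP** is a set $B\subseteq S\times A$ in which every $B_s=\{a:(s,a)\in B\}$ is non-empty. Its **width** is $\max_s|B_s|$. A policy $\pi$ is *in* $B$ if $P^\pi\subseteq B$, and it **solves** $B$ if also $J^\pi\cap B=\emptyset$. We use the policy improvement theorem in the following form.

**Fact 1** ([15]).
*(a) If $\pi'$ arises from $\pi$ by switching a pair in $J^\pi$, then $V^{\pi'}\ge V^\pi$ at every state, and $f(\pi')>f(\pi)$.*
*(b) If $\pi$ solves $B$, then $V^\pi\ge V^{\pi'}$, and hence $f(\pi)\ge f(\pi')$, for every $\pi'$ in $B$.*

For $(s,a)\in B$, define

$$\phi_B(s,a)=\max\{f(\pi):\pi\text{ is in }B,\ \pi(s)=a\}.$$

For non-empty $C\subseteq B_s$, let $B[s\leftarrow C]$ be $B$ with $B_s$ replaced by $C$. Fact 1 has two immediate consequences:

$$\pi\text{ is in }B\text{ and }(s,a)\in J^\pi\cap B\ \Longrightarrow\ \phi_B(s,a)>f(\pi),\tag{1}$$

$$\pi\text{ solves }B[s\leftarrow C]\ \Longrightarrow\ f(\pi)=\max_{a\in C}\phi_B(s,a).\tag{2}$$

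The quantities $f$ and $\phi_B$ appear only in the analysis.

## 3 Algebraic Simplex Computation Model

We use the model of [13]. At each step, the algorithm has the current policy $\pi$, the set $J^\pi$, and a memory of $\mathrm{poly}(n,k)$ bits. In $\mathrm{poly}(n,k)$ time, possibly with random choices, it updates the memory and switches one pair of $J^\pi$. It stops when $J^\pi=\emptyset$. It has no access to $T$, $R$, $\gamma$, or any value. Our upper bounds hold for every initial policy.

### 3.1 Related algorithms and techniques

For two actions, $e^{O(\sqrt n)}$ bounds are due to Ludwig [10] and Gärtner [4]. Hansen and Zwick [7] recently lowered the constant in the exponent for the query version of that case. For more actions, the bounds of Björklund and Vorobyov [1] and Zwick [17] come from removing one random action at a time.

Section 4 borrows a device of Kalai [8], developed further in [3, 6, 7]: use smaller subproblems to collect many relevant candidates, and only then choose one at random. We add the branching on sampled sets of actions, the potential function that analyses it, and the recursion on the width. Square-root samples also occur in Clarkson's algorithm [2], but there they stop helping once about $n^2$ pairs remain. Ours operate below that size. Section 5 applies Clarkson's reweighting method state by state. Section 6 adapts Madani's freezing policy iteration [11] to the AS model.

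| Algorithm | Input | Switches (expected, if randomised) | Geometry | Randomness |
|---|---|---|---|---|
| $\mathcal L_1'$ [13], analysed as in [17] | MDP | $\mathrm{poly}(n,k)\,e^{O(\sqrt{n\log k})}$ | × | ✓ |
| $\mathcal L_2'$ [13] | MDP | $O(n^3k)+e^{O(\sqrt{n\log n})}$ | × | ✓ |
| $\mathcal L_2''$ (this paper) | MDP | $\log k\cdot e^{O(\sqrt n\log\log\kappa)}$ | × | ✓ |
| Max-gain [5, 14] | DMDP | $O(n^4k^2\log^2n)$ | ✓ | × |
| $\mathcal L_3'$ [13] | DMDP | $O(n^7k^3\log^2n)$ | × | × |
| $\mathcal L_3''$ (this paper) | DMDP | $O(n^4k)$ | × | × |
| $\mathcal L_3''$, randomised (this paper) | DMDP | $O(n^4\log k)$ | × | ✓ |

*Table 1: Upper bounds for single-switch algorithms. "Geometry" means the use of numerical information.*

Algorithms that read the numerical data can be much faster; see, for example, the recent preprint [18] on strongly polynomial linear programming. They lie outside the AS model, and we do not compete with them.

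## 4 $\mathcal L_1''$: Random Narrowing

For an integer $d\ge1$, define

$$t(d)=\min\left\{\lceil d/2\rceil,\ 1+\big\lceil\sqrt{d\ln d}\,\big\rceil\right\}.$$

Note that $t(d)<d$ for $d\ge2$. We reduce sub-MDPs of width at most $d$ to sub-MDPs of width at most $t=t(d)$. Given $d$, call a state **wide** in $B$ if $|B_s|>t$. The reduction repeatedly halves the number of wide states.

### 4.1 Algorithm: $\mathcal L_1''$

Put $h=\lceil\log(n+1)\rceil$, so that $2^{h-1}\le n<2^h$. The current policy $\pi$ is a global variable. A call $\mathrm{Narrow}(d,j,B)$ with $0\le j\le h$ is **valid** if $\pi$ is in $B$, the width of $B$ is at most $d$, and fewer than $2^j$ states are wide. On a sub-MDP $B$ of width at most $d$, algorithm $\mathcal L_1''$ calls $\mathrm{Narrow}(d,h,B)$.

**Algorithm 1.** $\mathrm{Narrow}(d,j,B)$, where $t=t(d)$ and, for $j\ge1$, $q=2^{j-1}$.

```
 1: if J^π ∩ B = ∅ then return
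 2: if j = 0 then { Narrow(t, h, B); return }
 3: switch any pair in J^π ∩ B
 4: D ← P^π;  K ← ∅
 5: while |K| < q do
 6:     Narrow(d, j−1, D)
 7:     if J^π ∩ B = ∅ then return
 8:     pick any (s,a) ∈ J^π ∩ B and add a to D_s
 9:     if |D_s| = t+1 then { add s to K;  D_s ← B_s }
10: pick s ∈ K uniformly at random
11: C ← {π(s)} ∪ (a uniformly random (t−1)-subset of B_s \ {π(s)})
12: Narrow(d, j, B[s ← C])
13: Narrow(d, j, B)
```

### 4.2 Analysis

**Lemma 1.** *A valid call makes only valid calls, executes line 6 at most $nd$ times itself, and ends with a policy that solves $B$. For $d\le k$, the procedure can be implemented in the AS model.*

*Proof.* If $d=1$, the call returns at line 1, so assume $d\ge2$. The set $D$ only grows, and it contains $P^\pi$ throughout the loop. At line 6 its wide states are exactly those of $K$, and $|K|<2^{j-1}$. That call is therefore valid. The calls at lines 2, 12, and 13 are valid by construction.

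A call returns only when the current policy solves its sub-MDP. Hence the pair chosen at line 8 lies outside $D$, and in particular $s\notin K$. Each state receives at most $t$ actions at line 8. So line 6 runs at most $nt+1\le nd$ times.

Every call either returns at line 1 or makes a switch immediately, possibly after one use of line 2. Switches strictly increase $f$, so there are finitely many, and the procedure terminates.

To implement it, keep the recursion stack in memory and treat line 13 as a jump to line 1. Every nested call then decreases the triple ($d$, $j$, number of wide states) lexicographically. The stack thus has polynomial depth, and each frame has polynomial size. Between consecutive switches, each frame makes at most $nd+2$ calls that return at line 1. The time per switch is therefore polynomial. ∎

Fix $d\ge2$ and $j\ge1$. Regard the calls at lines 12 and 13 as the two **children** of a call. The calls at line 6 are not children. Each valid call is then the root of a tree whose nodes have zero or two children. The main step is to bound the size of this tree.

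**Lemma 2.** *The tree of a valid call has at most $e^{8\sqrt q}$ leaves in expectation.*

*Proof.* **The potential.** For each state $s$, rank the actions of $B_s$ in non-increasing order of $\phi_B(s,\cdot)$, breaking ties in a fixed way. Let $\phi_B^i(s)$ be the value at rank $i$. For $t<i\le|B_s|$, create a *token* $(s,i)$ of *level* $\phi_B^i(s)$. Its *weight* is $1$ if $i=t+1$, and $1/d$ otherwise.

Let $\Psi(B,\theta)$ be the total weight of the tokens whose level exceeds $\theta$. The contribution of $s$ is a non-decreasing function of the number of actions $a\in B_s$ with $\phi_B(s,a)>\theta$. It therefore cannot increase when $B$ shrinks or $\theta$ grows. Only wide states contribute, and each contributes less than $2$. Hence $0\le\Psi(B,\theta)<4q$ for a valid call.

Put $\beta=2/\sqrt q$. Consider a valid call on $B$ entered with $f(\pi)=\theta$, and write $\Psi=\Psi(B,\theta)$. We claim that its expected number of leaves is at most $e^{\beta\Psi}$, which implies the lemma. We use induction on the number of policies whose $f$-value exceeds $\theta$. Because of line 3, this number is smaller for both children.

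If the call returns before line 10, it has one leaf, and $1\le e^{\beta\Psi}$. Otherwise, condition on the entire history up to line 10. This fixes $\pi$ and $K$, with $|K|=q$. Call a token of $B$ *live* if its level exceeds $\theta$.

**The first child.** A state $s\in K$ collected $t+1$ distinct actions in $D_s$. The first belonged to the policy reached at line 3, whose $f$-value exceeds $\theta$. The others were improving when they were added. By (1), all $t+1$ satisfy $\phi_B(s,a)>\theta$. Thus $(s,t+1)$ is live for every $s\in K$.

The state chosen at line 10 has no tokens in $B[s\leftarrow C]$, since $|C|=t$. The first child therefore has potential at most $\Psi-1$.

**The second child.** Let $i_0$ be the smallest rank of an action in $C$, and let $i=\max\{i_0,t+1\}$. We say that the token $(s,i)$ is *selected*. It is live, because $(s,t+1)$ is live and

$$\phi_B^{i_0}(s)\ge\phi_B(s,\pi(s))>\theta.$$

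By (2), the second child is entered with $f$-value $\phi_B^{i_0}(s)\ge\phi_B^i(s)$. So every live token whose level is at most that of the selected token drops out of the potential.

We next show that, given $s$,

$$\Pr[i_0>t+1]\le1/d.\tag{3}$$

If $t=\lceil d/2\rceil$, then $|C|+(t+1)>|B_s|$, so $C$ must contain one of the top $t+1$ actions. Otherwise $t\ge1+\sqrt{d\ln d}$. If $\pi(s)$ is among the top $t+1$ actions, the probability is zero. If it is not, draw the other $t-1$ members of $C$ one at a time. Conditional on all earlier draws missing the top $t+1$ actions, each draw hits them with probability at least $(t+1)/d$. All draws miss with probability at most $e^{-(t^2-1)/d}\le1/d$. This proves (3).

Since $s$ is uniform in $K$, it follows from (3) that a token of weight $w$ is selected with probability at most $w/q$.

List the live tokens in non-decreasing order of level. Let their weights be $w_1,w_2,\dots$, and put $W_r=w_1+\dots+w_r$. Let $X=W_r$ if the $r$-th token is selected. The second child has potential at most $\Psi-X$, and

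$$\mathbb E\big[e^{-\beta X}\big]\le\frac1q\sum_rw_re^{-\beta W_r}\le\frac1q\int_0^\infty e^{-\beta x}\,dx=\frac1{\beta q}=\frac\beta4.$$

**Combining the children.** Since $\beta\le2$, we have $e^{-\beta}\le1/(1+\beta)\le1-\beta/3$. Apply the induction hypothesis to each child, conditional on the history at its entry. The expected number of leaves is at most

$$e^{\beta(\Psi-1)}+\mathbb E\big[e^{\beta(\Psi-X)}\big]\le e^{\beta\Psi}\left(1-\frac\beta3+\frac\beta4\right)\le e^{\beta\Psi}.\qquad∎$$

**Theorem 1.** *Let $2\le d\le2n+1$. From any policy in a sub-MDP of width at most $d$, algorithm $\mathcal L_1''$ solves that sub-MDP using $e^{O(\sqrt n\log\log(d+2))}$ switches in expectation.*

*Proof.* Let $N(d,j)$ be the larger of $1$ and the worst-case expected number of switches in a valid call with parameters $d,j$. Then $N(1,j)=1$ and $N(d,0)\le N(t(d),h)$.

Let $j\ge1$. Charge each node of the tree for its switch at line 3 and for all switches made inside its calls at line 6. By Lemma 1, its expected charge, conditional on the history at its entry, is at most

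$$1+nd\,N(d,j-1)\le2nd\,N(d,j-1).$$

By Lemma 2, the expected number of nodes is at most $2e^{8\sqrt q}$. Summing the conditional bound over the nodes in order of entry gives

$$N(d,j)\le4nd\,e^{8\sqrt{2^{j-1}}}\,N(d,j-1).$$

Since $\sum_{j=1}^h\sqrt{2^{j-1}}\le\sqrt n/(1-2^{-1/2})<3.5\sqrt n$, we obtain

$$N(d,h)\le(4nd)^h\,e^{28\sqrt n}\,N(t(d),h).\tag{4}$$

For $d\le2n+1$ we have $(4nd)^h=e^{O(\log^2n)}$, so the multiplier in (4) is $e^{O(\sqrt n)}$. Finally, $t(d)\le d^{2/3}$ once $d$ exceeds an absolute constant, and $t(d)<d$ for all $d\ge2$. Hence $O(\log\log(d+2))$ applications of (4) reach width $1$. ∎

## 5 $\mathcal L_2''$: Narrowing with Reweighting

Theorem 1 covers MDPs with $k\le2n+1$. For larger $k$, Clarkson's reweighting method [2] reduces the problem to an expected $O(n\log k)$ sub-MDPs of width at most $2n+1$. We include the argument in the form needed for the AS model.

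### 5.1 Algorithm: $\mathcal L_2''$

If $k\le2n+1$, call $\mathrm{Narrow}(k,h,S\times A)$. Otherwise run Algorithm 2 with $r=\lceil16n\ln k\rceil$.

**Algorithm 2.** Reweighting.

```
1: loop                                             ▷ an epoch
2:     w(s,a) ← 1 for all (s,a)
3:     repeat r times                               ▷ a round
4:         if J^π = ∅ then stop, else switch any pair in J^π
5:         for each state s do
6:             draw 2n actions independently, in proportion to w(s,·)
7:             B_s ← {the actions drawn} ∪ {π(s)}
8:         Narrow(2n+1, h, B)
9:         double w(s,a) for every (s,a) ∈ J^π
```

### 5.2 Analysis

**Theorem 2.** *$\mathcal L_2''$ is an AS algorithm. On every MDP, it reaches an optimal policy using at most $\log k\cdot e^{O(\sqrt n\log\log\kappa)}$ switches in expectation, where $\kappa=2+\min\{n,k\}$.*

*Proof.* By Lemma 1 and Theorem 1, we may assume $k>2n+1$. The weights have $O(n\log k)$ bits, and every round begins by switching or stopping. Together with Lemma 1, this gives the AS property.

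Fix an epoch. Let $Y_{i,s}$ be the fraction of the total weight at state $s$ that is doubled in round $i$. Take $Y_{i,s}=0$ if the algorithm has stopped. We first show that

$$\mathbb E[Y_{i,s}]\le\frac1{2n+1}.\tag{5}$$

Condition on the history before the draws of round $i$, and on that round's draws at all other states. This fixes the sub-MDP $B'$ that has all of $A$ at $s$ and agrees with $B$ elsewhere. By (1) and (2), every action doubled at $s$ has a strictly larger $\phi_{B'}$-value than each of the $2n$ actions drawn at $s$. Thus $\mathbb E[Y_{i,s}]$ is at most the probability that one further independent draw strictly exceeds those $2n$ draws. Symmetry gives (5).

Fix an optimal policy $\pi^\star$. If $\pi$ is not optimal, then $J^\pi$ meets $P^{\pi^\star}$, by Fact 1(b) applied to $P^\pi\cup P^{\pi^\star}$. Suppose the policy is still not optimal at the end of the epoch. Then every round has doubled the weight of a pair of $\pi^\star$, so the final weights satisfy

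$$r\ln2\le\sum_s\ln w(s,\pi^\star(s))\le\sum_s\ln\sum_aw(s,a)\le n\ln k+\sum_{i,s}Y_{i,s}.$$

This forces $\sum_{i,s}Y_{i,s}\ge(\ln2-1/16)\,r>5r/8$. By (5), the sum has expectation less than $r/2$. Markov's inequality shows that an epoch fails with probability at most $4/5$, whatever its initial policy.

The expected number of rounds is therefore $O(n\log k)$. By Theorem 1, each round costs $e^{O(\sqrt n\log\log\kappa)}$ switches in conditional expectation. The factor $O(n)$ is absorbed into the exponential. ∎

The bound is at most $\log^2k+e^{O(\sqrt n\log\log\kappa)}$, so it improves both terms in the bound for $\mathcal L_2'$.

The result extends beyond MDPs. The *grid* on $A^n$ joins two vertices if they differ in exactly one coordinate. An *acyclic unique sink orientation* is an acyclic orientation in which every non-empty subgrid $\prod_sB_s$ has exactly one sink.

**Corollary 1.** *In any acyclic unique sink orientation of the grid on $A^n$, algorithm $\mathcal L_2''$ follows a directed path to the sink, of expected length at most $\log k\cdot e^{O(\sqrt n\log\log\kappa)}$.*

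*Proof.* Let $J^\pi$ describe the outgoing edges at $\pi$, and let $f$ be a topological numbering. Then $f$ increases along edges, and the sink of each subgrid maximises $f$ on it. These are the only parts of Fact 1 used in Sections 4 and 5. ∎

This improves the bound of [17] in that paper's own setting, which includes strategy improvement for turn-based stochastic games.

## 6 $\mathcal L_3''$: Sweeps over Growing Prefixes

In a DMDP, each pair $(s,a)$ has a single successor $\sigma(s,a)$. Comparison with the max-gain rule is delicate here, since additional switches can create cycles that the max-gain switch does not [16]. We instead follow Madani [11], who releases states one at a time and compares each stage with Newton's method. His algorithm applies Howard's rule, switching all improvable released states to actions of highest gain. We show that neither the gains nor the simultaneous switches are needed.

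### 6.1 Algorithm: $\mathcal L_3''$

For $0\le u\le n$, let $B^u$ allow all actions at the states $s\le u$, and only the initial action at the states $s>u$.

**Algorithm 3.**

```
1: for u = 1, …, n do                               ▷ a stage
2:     while J^π ∩ B^u ≠ ∅ do                       ▷ a sweep
3:         for s = 1, …, u do                       ▷ a visit to s
4:             while s has an improving action do switch to one
```

At line 4, the deterministic version takes the first improving action. The randomised version takes a uniformly random one, as in [9]. Only $u$ and $s$ need to be remembered, so both versions are AS algorithms with $O(\log n)$ bits of memory.

### 6.2 Analysis

Fix a stage $u$. All policies considered in this stage are in $B^u$. For convenience, append sweeps without switches once the stage has ended. The policy $\rho$ at the start of the stage solves $B^{u-1}$, so

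$$V^\rho(s)\ge R(s,a)+\gamma V^\rho(\sigma(s,a))\qquad\text{for all }(s,a)\in B^u\text{ with }s\ne u.\tag{6}$$

For $x\in\mathbb R$, let $M_x$ be obtained from $B^u$ by making $u$ absorbing with reward $(1-\gamma)x$. Let $U^\pi_x$ be the value function of $\pi$ in $M_x$, so that $U_x^\pi(u)=x$. Using the original actions at $u$, define

$$g^\pi(x)=R(u,\pi(u))+\gamma\,U_x^\pi(\sigma(u,\pi(u))).$$

Both $U_x^\pi(s)$ and $g^\pi(x)$ are affine in $x$. The slope of $g^\pi$ is $\gamma^\ell$ if $u$ lies on a cycle of $\pi$ of length $\ell$, and is $0$ otherwise. At $x=V^\pi(u)$ we have $U_x^\pi=V^\pi$ and $g^\pi(x)=x$. As the slope is less than $1$,

$$x\ge g^\pi(x)\iff x\ge V^\pi(u).\tag{7}$$

Call a policy **$x$-best** if it maximises $g^\pi(x)$ and all the values $U^\pi_x(s)$ simultaneously. Such a policy exists: take an optimal policy of $M_x$ and choose its action at $u$ to maximise $g^\pi(x)$. Each policy is $x$-best on a closed, possibly empty, interval, and these finitely many intervals cover $\mathbb R$. So for every $x_0$, some policy is $x$-best throughout an interval $[z,x_0]$ with $z<x_0$. We call it a **tangent policy** at $x_0$.

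**Lemma 3.** *Let $x_0$ be the value of $u$ at the start of a sweep, and let $\tau$ be a tangent policy at $x_0$. After $n$ sweeps, the current policy $\pi$ and $x=V^\pi(u)$ satisfy $V^\pi\ge U_x^\tau$ and $x\ge V^\tau(u)$.*

*Proof.* Say that $s$ is *covered* at $\pi$ if $V^\pi(s)\ge U^\tau_x(s)$ for $x=V^\pi(u)$.

We first show that a covered state stays covered. Consider a switch from $\pi$ to $\pi'$, and put $x=V^\pi(u)$ and $x'=V^{\pi'}(u)$. Then $z<x_0\le x\le x'$. If the switch is at $u$, then $U_x^{\pi'}=U_x^\pi$. Otherwise the switch is also improving in $M_x$, because $U_x^\pi=V^\pi$, and so $U_x^{\pi'}\ge U_x^\pi$. For a state $s$ covered at $\pi$, the affine function

$$y\mapsto U_y^{\pi'}(s)-U_y^\tau(s)$$

is therefore non-negative at $x$. It is non-positive at $z$, since $\tau$ is $z$-best. Hence it is non-negative at $x'$, which says that $s$ is covered at $\pi'$.

The state $u$ is always covered. So is every state $s$ whose walk under $\tau$ never reaches $u$: applying (6) along that walk gives $U^\tau_x(s)\le V^\rho(s)\le V^\pi(s)$.

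Now let $s\ne u$, and suppose that $s'=\sigma(s,\tau(s))$ is covered at the start of a sweep. At some moment of the sweep, $(s,\tau(s))\notin J^\pi$. This holds at the end of the visit to $s$ if $s<u$, and at all times if $s>u$. At that moment,

$$V^\pi(s)\ge R(s,\tau(s))+\gamma V^\pi(s')\ge R(s,\tau(s))+\gamma U^\tau_x(s')=U_x^\tau(s).$$

By induction on the distance to $u$ under $\tau$, all states are covered after $n-1$ sweeps. At the end of the $n$-th sweep, $u$ has no improving action, and the same calculation gives $x\ge g^\tau(x)$. Now apply (7). ∎

**Lemma 4.** *Each stage ends within $n(n+2)$ sweeps.*

*Proof.* Let $x_i$ be the value of $u$ after $in$ sweeps, and let $\tau_i$ be a tangent policy at $x_i$. The function $G=\max_\pi g^\pi$ is convex, and the slope of $g^{\tau_i}$ is its left derivative at $x_i$. These slopes are non-decreasing in $i$ and lie in $\{0,\gamma,\dots,\gamma^n\}$. So for some $i\le n$, the supporting lines $g^{\tau_i}$ and $g^{\tau_{i+1}}$ have equal slopes, and hence coincide. By Lemma 3 and (7),

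$$G(x_{i+1})=g^{\tau_i}(x_{i+1})\le x_{i+1}.$$

Let $\pi^\star$ solve $B^u$, and put $x^\star=V^{\pi^\star}(u)$. By (7) we have $x_{i+1}\ge x^\star$, so the value of $u$ equals $x^\star$ from then on. After $n$ further sweeps, Lemma 3 gives

$$V^\pi\ge U^{\tau_{i+1}}_{x^\star}\ge U^{\pi^\star}_{x^\star}=V^{\pi^\star}.$$

Thus $\pi$ solves $B^u$ after at most $(i+2)n$ sweeps. ∎

Write $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$.

**Theorem 3.** *Let $L=n^2(n+1)(n+2)/2$. On every DMDP, the deterministic version of $\mathcal L_3''$ reaches an optimal policy within $(k-1)L=O(n^4k)$ switches. The randomised version makes at most $H_{k-1}L=O(n^4\log k)$ switches in expectation.*

*Proof.* By Lemma 4, there are at most $\sum_{u=1}^nu\,n(n+2)=L$ visits. During a visit to $s$, the other states keep their actions. By Fact 1, an action at $s$ is improving exactly when switching to it increases $f$. A visit therefore makes at most $k-1$ switches.

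If there are $j$ improving actions, taking the $i$-th best leaves at most $i-1$. By induction, random choices finish the visit in at most $1+\frac1j\sum_{i=1}^jH_{i-1}=H_j$ expected switches. ∎

For fixed $n$, the dependence on $k$ in Theorems 2 and 3 cannot be improved.

**Proposition 1.** *Every deterministic AS algorithm needs $n(k-1)$ switches on some DMDP. Every randomised AS algorithm needs at least $nH_{k-1}$ expected switches on some DMDP.*

*Proof.* Make every action a self-loop. At each state, assign the rewards $1,\dots,k$ to the actions, giving reward $1$ to the initial action. An action is improving exactly when its reward exceeds that of the current action.

Against a deterministic algorithm, give each action the smallest unused reward at its state when it is selected. This is consistent with all earlier observations and forces $k-1$ switches per state.

Against a randomised algorithm, assign the rewards $2,\dots,k$ uniformly and independently at each state. Given the history, the improving actions at a state are in uniformly random order. The recurrence in the preceding proof then holds with equality, giving $nH_{k-1}$ switches on average over the instances. ∎

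## 7 Summary

We have shown that branching on sampled sets of actions lowers the exponent for AS algorithms from $\sqrt{n\log\kappa}$ to $\sqrt n\log\log\kappa$. The argument needs only the acyclic unique sink property. On DMDPs, sweeping over a growing set of states needs $O(n^4k)$ switches, or $O(n^4\log k)$ with randomisation, and only logarithmic memory.

Two questions remain open here. Can the factor $\log\log\kappa$ be removed from the exponent? And what is the true dependence on $n$ for DMDPs, between the linear bound of Proposition 1 and the quartic bound of Theorem 3?
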